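# How Steep Must the Discount Be? The Worst-Case Impact of Popularity Discounting on Sales Diversity

Claude

*Autonomous unpublished manuscript*

This paper asks how far a recommender can protect sales diversity by discounting popular products. Fleder and Hosanagar found by simulation that a collaborative filter dividing local sales by total sales still raises concentration, though only slightly. We extend their urn model to $J$ products and any number of fixed consumer segments, and we let the filter divide by total sales to the power $\alpha$. Recommendations start after a long warm-up and are accepted with a fixed probability $r$. We study the largest long-run rise in the Gini coefficient over all markets, as $J$ grows. If $\alpha=o(\ln J)$, this rise tends to $r$, the most that any recommender can cause. It tends to zero if and only if $\alpha/\ln J\to\infty$. In that range, provided $\alpha=J^{o(1)}$, it is asymptotic to $\sqrt{r\ln J/(\pi\alpha)}$. Between the two ranges, when $\ln J/\alpha\to\lambda$, we bound the Gini effect and show that the worst-case factor of increase in the Herfindahl index tends to exactly $(1-r+re^{\lambda})^2$. The square root comes from a sharp inequality that holds for every recommender. Finally, if segments are replaced by evolving nearest-neighbor groups, no discount of any strength improves the limiting worst case.

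## 1. INTRODUCTION

Collaborative filters learn from sales, and so they tend to favor products that already sell. A standard remedy is to divide each product's score by its overall popularity. Fleder and Hosanagar (2008) tested this remedy. In their base simulation the plain filter raised the Gini coefficient from 0.72 to 0.81, while the discounted filter raised it to 0.74. Discounting removed most of the bias, and they were surprised that any remained.

Is the remaining bias always small? If it is not, how much steeper must the discount be before a firm can guarantee that it is?

We address both questions in a many-product version of their urn model, with fixed segments, acceptance probability $r$, and a long warm-up. The filter ranks products by local sales divided by total sales to the power $\alpha$. The two filters above correspond to $\alpha=0$ and $\alpha=1$.

Our main result is that the exponent must grow with the catalog, and that the return on it is slow even then. For every fixed $\alpha$, and more generally for $\alpha=o(\ln J)$, the limiting worst case is as bad as with no discount. This happens even when tastes are arbitrarily close to identical. When $\alpha/\ln J\to\infty$ and $\alpha=J^{o(1)}$, the worst-case rise in the Gini coefficient is

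$$(1+o(1))\sqrt{\frac{r\ln J}{\pi\alpha}}.$$

Halving the bias therefore takes four times the exponent.

The square root reflects a gap between individual and aggregate effects. Suppose that, at long-run shares, no recommended product is more than $e^{\varepsilon}$ times as popular as the product it displaces. One might expect concentration to rise by an amount of order $\varepsilon$. But small steps taken by different consumers can form a ladder. We show that the largest possible rise, over all recommenders, is asymptotic to $\sqrt{r\varepsilon/\pi}$ as $\varepsilon\to0$. For $r=1/2$ and a cap of one percent, this expression is about 0.04, twice the bias of the discounted filter in the original simulation.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the model, the upper bounds, and the matching examples. Section 5 considers other designs, and Section 6 concludes. Proofs appear in the appendix.

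## 2. PRIOR WORK

The closest work is Fleder and Hosanagar (2008). Their analytical results cover two products, one segment, and no discount. Discounting enters only in their simulations. Later evidence on aggregate concentration comes from field experiments (Lee & Hosanagar 2019; Aridor et al. 2026) and data-driven simulation (Barlacchi et al. 2026).

A second stream builds corrections for popularity; Klimashevskaia et al. (2024) give a survey. Dividing scores by a tunable power of popularity appears, for example, in Paudel et al. (2016). Zeng et al. (2012) use simulation and mean-field approximation to study how popularity-seeking and niche-seeking algorithms affect the Gini coefficient.

A third stream proves limit theorems. Bressan et al. (2016) find long-run expected shares when consumers copy randomly chosen purchases of their neighbors. Zhu et al. (2023) use entropy-like potentials to prove convergence in classes of trial-offer markets with several consumer types. These theorems describe a given market. We know of no earlier bound that says how much concentration a given discount permits across all markets.

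Our proofs borrow several ideas. The analysis of limit points uses a potential similar to that of Zhu et al., the gap function of Frank and Wolfe (1956), and a standard stochastic approximation argument (Bertsekas & Tsitsiklis 2000). The test function in our main inequality comes from Stein's (1972) equation for the normal law, and the hypothesis of that inequality resembles a bounded size-bias coupling (Arratia & Baxendale 2015). Layered examples and Cauchy–Schwarz bounds are familiar from selfish load balancing and routing (Czumaj & Vöcking 2007; Awerbuch et al. 2005). Our last example uses hubs in the sense of Radovanović et al. (2010).

## 3. PROBLEM DEFINITION

### 3.1 Measures of Sales Diversity

For a vector $x$ of market shares of $J\ge2$ products, the Gini coefficient is

$$G(x)=\frac1{2J}\sum_{j,k}|x_j-x_k|=1-\frac1J\sum_{j,k}\min(x_j,x_k).\tag{1}$$

This agrees with the definition by the Lorenz curve. We also use the Herfindahl index $H(x)=\sum_jx_j^2$.

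### 3.2 Problem Statement

A *market* consists of $J$ products and finitely many segments. Segment $s$ has a weight $w_s>0$ and a probability vector $p_s$ of tastes over products. The weights sum to one. Without recommendations, shares converge to $p=\sum_sw_sp_s$, and we write $G_0=G(p)$.

Let $X_t$ be the shares after $t$ purchases, when recommendations start after purchase $T$.

**Definition.** *Worst-case bias.* The bias of a recommender in a market is

$$\limsup_{T\to\infty}E\Big[\limsup_{t\to\infty}G(X_t)\Big]-G_0.$$

Fix $g\in[0,1)$. The *worst-case bias* $B_J$ is the supremum of the bias over markets with $J$ products and $G_0\ge g$. The *worst-case Herfindahl factor* $F_J$ is the supremum, over the same markets, of $\limsup_TE[\limsup_tH(X_t)]/H(p)$.

The choice $g=0$ includes all markets. The exact form of the limits will not matter. Our upper bounds hold almost surely for every $T$, and in our examples the shares converge to a stated limit with probability tending to one as $T\to\infty$.

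## 4. ANALYTICAL MODEL

### 4.1 Assumptions and Model

**Assumption 1.** *One purchase occurs per step. Independently of the past, the buyer belongs to segment $s$ with probability $w_s$ and draws an own choice from $p_s$.* Segments do not change over time, as in the original urn model.

**Assumption 2.** *The first $T$ buyers purchase their own choices.* This mirrors the initial period of the original simulations.

**Assumption 3.** *Each later buyer independently accepts the recommendation with probability $r\in(0,1)$ and otherwise purchases the own choice.*

**Assumption 4.** *Let $N_{sj}$ be the past sales of product $j$ in segment $s$, and let $N_j=\sum_sN_{sj}$. For $\alpha\ge0$, the $\alpha$-filter shows segment $s$ a product maximizing*

$$N_{sj}/N_j^{\alpha}\qquad\text{over }\{j:N_{sj}>0\}.\tag{2}$$

Ties may be broken by any rule that does not look ahead. A segment with no history receives no recommendation. The exponents 0 and 1 give the scoring rules of Fleder and Hosanagar's systems $r_1$ and $r_2$.

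Assumptions 1–3 impose a ceiling on every recommender. By the law of large numbers, each limit point of $X_t$ has the form $x=(1-r)p+r\rho$ for a probability vector $\rho$. Since $G$ is convex,

$$G(x)-G_0\le r\,(G(\rho)-G_0)\le r(1-G_0).\tag{3}$$

Thus $B_J\le r(1-g)$. The question is how far discounting brings $B_J$ below this ceiling.

### 4.2 Model Results

We first give upper bounds, then construct markets that meet them, and then combine the two.

#### 4.2.1 Theoretical results

The outcome can depend on the sample path, but all outcomes share one form.

**Proposition 1.** *Limit points. Under the $\alpha$-filter, almost surely every limit point $y$ of $(N_{sj}/t)$ satisfies*

$$y_{sj}=w_s\big((1-r)p_{sj}+r\rho_{sj}\big).$$

*Here each $\rho_s$ is a probability vector supported on the maximizers of $y_{sj}/x_j^\alpha$ over $\{j:p_{sj}>0\}$, and $x_j=\sum_sy_{sj}$.*

The next result makes no reference to an algorithm. In it, $K$ stands for a consumer's own choice and $C$ for the recommended product.

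**Proposition 2.** *Square-root inequality. Let $(K,C)$ be any random pair of products, with marginal laws $p$ and $\rho$, and let $x=(1-r)p+r\rho$. For $\varepsilon>0$, put $\eta=E\big(\ln(x_C/x_K)-\varepsilon\big)_+$. Then*

$$G(x)-G(p)\le(1-G(x))\,e^{\varepsilon}\Big(\sqrt{\frac{r\varepsilon}{\pi}}+2\varepsilon\Big)+\eta\Big(r+\sqrt{\frac r{\pi\varepsilon}}\Big).$$

If the recommended product is never more than $e^\varepsilon$ times as popular as the own choice, then $\eta=0$. The $\alpha$-filter nearly obeys such a cap, with $e^\varepsilon$ about $J^{1/\alpha}$. This gives a guarantee for every catalog size.

**Corollary 1.** *Guarantee for the $\alpha$-filter. Let $\alpha>0$, $\Lambda=\ln(J/(1-r))$, and $\varepsilon=\Lambda/\alpha$. In every market and for every $T$, almost surely*

$$\limsup_tG(X_t)-G_0\le(1-G_0)\,e^{\varepsilon}\Big(\sqrt{\frac{r\varepsilon}{\pi}}+2\varepsilon\Big)+\frac{\sqrt{r\varepsilon/\pi}+r\varepsilon}{\Lambda},$$

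$$\limsup_tH(X_t)\le(1-r+re^{\varepsilon})^2H(p).$$

#### 4.2.2 Examples

In the first example, nearly all of the concentration comes from feedback. Let $U$ be the uniform vector and $e_j$ the unit vector of product $j$.

**Proposition 3.** *Hits from nearly identical tastes. Let $\alpha\ge1$ and $v=r/(1-r)$. Suppose the integer $S\le J$ satisfies*

$$(1+vJ/S)^\alpha<1+vJ.\tag{4}$$

*Take $S$ equal segments with $p_s=(1-\theta)U+\theta e_s$, where $\theta>0$ is sufficiently small. Then $G_0<\theta$. With probability tending to one as $T\to\infty$, segment $s$ is always shown product $s$, and*

$$G(X_t)-G_0\to r(1-\theta)(1-S/J).$$

For $\alpha=1$, two segments suffice. Two products then take a share of at least $r$, however large the catalog. Table 1 gives other cases.

**Table 1. Bias in Proposition 3 as $\theta\to0$ ($J=10^6$, $r=0.5$; the ceiling is 0.5)**

| $\alpha$ | 1 | 2 | 5 | 10 |
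|---|---|---|---|---|
| $S$ | 2 | 1,002 | 68,000 | 336,000 |
| Bias | 0.500 | 0.499 | 0.466 | 0.332 |

A very steep discount prevents large jumps in popularity, so the second example uses many small ones.

A *ladder* arranges some of the products into at least two tiers, indexed cyclically. Tier $i$ has $n_i$ products and a weight $m_i>0$, with $\sum_im_i=1$. For each product $c$ in tier $i+1$ there is a segment of weight $m_i/n_{i+1}$. That segment chooses $c$ with probability $\theta$ and otherwise chooses uniformly from tier $i$. Products outside the tiers do not sell; we use them to set the baseline $g$.

If each segment is shown its product $c$, every tier passes about a fraction $r$ of its demand to the next. Let the tier sizes and weights follow a bell curve with a width of $\sigma$ tiers. Adjacent tiers then differ in popularity by about $r/\sigma^2$, while popularity across the catalog spreads by about $r/\sigma$. Steps of size $\varepsilon$ thus produce a spread of $\sqrt{r\varepsilon}$. The next result makes this precise.

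**Proposition 4.** *The Gaussian ladder. Fix $r$ and $g$. Let $J\to\infty$ with $\alpha/\ln J\to\infty$ and $\alpha=J^{o(1)}$. There are ladders with $G_0\ge g$ and $G_0\to g$ such that, with probability tending to one as $T\to\infty$, each segment is always shown its favorite product and*

$$\lim_tG(X_t)-G_0=(1-g+o(1))\sqrt{\frac{r\ln J}{\pi\alpha}}.$$

*At the limiting shares, no recommended product is more than $J^{1/\alpha}$ times as popular as a product it displaces.*

The last sentence shows that the leading term of Proposition 2 is sharp as $\varepsilon\to0$, at every baseline level of concentration.

#### 4.2.3 Net effect on sales concentration

**Proposition 5.** *Worst-case bias of the $\alpha$-filter. Fix $r\in(0,1)$ and $g\in[0,1)$. Let $J\to\infty$ with $\ln J/\alpha\to\lambda\in[0,\infty]$. Then:*

| Case | Gini bias $B_J$ | Limit of $F_J$ |
|---|---|---|
| 1. $\lambda=\infty$ | $B_J\to r(1-g)$ | $\infty$ |
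| 2. $0<\lambda<\infty$ | $\liminf B_J\ge r(1-g)\tanh(\lambda/4)$ and $\limsup B_J<r(1-g)$ | $(1-r+re^{\lambda})^2$ |
| 3. $\lambda=0$ | $B_J\to0$; if also $\alpha=J^{o(1)}$, then $B_J\sim(1-g)\sqrt{r\ln J/(\pi\alpha)}$ | $1$ |

Passing to subsequences gives two equivalences. The worst-case bias tends to the ceiling exactly when $\alpha=o(\ln J)$, and it tends to zero exactly when $\alpha/\ln J\to\infty$. Every fixed exponent falls in Case 1. So the large improvement seen in the original simulation does not extend to a guarantee over markets.

## 5. SENSITIVITY ANALYSIS

### 5.1 Alternate Recommender Systems

The lower bounds do not depend on the power form of the discount. Call a recommender *$\alpha$-moderate* if it shows a product whenever that product is the unique maximizer of (2) for both exponents $0$ and $\alpha$. In all other situations it may act in any way, using any information about the past.

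**Proposition 6.** *Other designs. Propositions 3 and 4, and the lower bounds in Proposition 5, hold for every $\alpha$-moderate recommender. This class includes every filter with score $N_{sj}/d(N_j)$, where $d$ is positive and nondecreasing and $d(u)/u^\alpha$ is nonincreasing.*

The discounts $\sqrt u$, $\ln(1+u)$, and $u+c$ with $c\ge0$ are all 1-moderate, so their worst-case bias tends to the ceiling. In the range of Proposition 4, the $\alpha$-filter has asymptotically the smallest worst-case bias of any $\alpha$-moderate recommender.

### 5.2 Evolving Neighborhoods

Fleder and Hosanagar's simulated filters do not use fixed segments. They pool the purchases of the $k$ other consumers with the highest cosine similarity to the buyer. Our upper bounds do not extend to this design, for any exponent.

**Proposition 7.** *No discount suffices with nearest neighbors. Fix $k\ge1$ and $\theta\in(0,1)$. Keep Assumptions 1–3, with individual consumers in place of segments. Suppose the recommender shows some product already bought by one of the buyer's current $k$ nearest neighbors in cosine similarity. There is a market with $J+k$ consumers in which, with probability tending to one as $T\to\infty$,*

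$$G(X_t)-G_0\to r(1-\theta)\frac{J-1}{J+k}.$$

*For small $\theta$, the long-run purchases of $J-1$ consumers become strictly more evenly spread, and those of the others are unchanged.*

For large $J$ and small $\theta$, the bias approaches $r$, although almost every consumer's purchases become more diverse.

## 6. CONCLUSIONS AND FUTURE WORK

With fixed segments and a constant acceptance probability, popularity discounting does give a guarantee on sales diversity. In large catalogs the guarantee requires an exponent of order $\ln J$. Beyond that point, and while $\alpha=J^{o(1)}$, it improves only as the square root of the exponent. Firms that audit recommendations one consumer at a time face the same square root when they infer the aggregate effect.

These are worst-case results after a long warm-up, and typical markets may behave much better. We have not found the exact Gini limit in Case 2, or the sharp rate when $\alpha$ grows like a power of $J$. It also remains open whether similar upper bounds hold when acceptance depends on the product shown, as in logit choice.

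## APPENDIX

We prove the upper bounds first and then verify the examples. One consequence of (1) is used in both parts. If $x$ is supported on a set of $J'$ products, and $G'$ is the Gini coefficient computed on that set, then

$$1-G(x)=\frac{J'}{J}\big(1-G'(x)\big).\tag{5}$$

Write $\mathcal A=\{(s,j):p_{sj}>0\}$.

### Upper bounds

**Proof of Proposition 1.**

By induction, no sale occurs outside $\mathcal A$. So we regard $Y_t=(N_{sj}/t)$ as a vector in $\mathbb R^{\mathcal A}$. Define the compact convex sets

$$\mathcal P=\Big\{y:\ y_{sj}\ge(1-r)w_sp_{sj},\ \sum_jy_{sj}=w_s\Big\},\qquad\mathcal K=\Big\{y:\ \tfrac12(1-r)w_sp_{sj}\le y_{sj}\le1\Big\}.$$

Apply Hoeffding's inequality and the Borel–Cantelli lemma to the arrivals, and to the own choices of buyers who do not accept. Almost surely, for all large $t$,

$$Y_{t,sj}\ge(1-r)w_sp_{sj}-t^{-1/3},\qquad\Big|\sum_jY_{t,sj}-w_s\Big|\le t^{-1/3}.$$

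Hence $Y_t\in\mathcal K$ eventually. Also $\operatorname{dist}(Y_t,\mathcal P)=O(t^{-1/3})$: raise any deficient coordinate to its floor, and then rescale the excess over the floors in each segment.

On $\mathcal K$, define the smooth function

$$\Phi(y)=\sum_{\mathcal A}(y_{sj}\ln y_{sj}-y_{sj})-\alpha\sum_{j:p_j>0}(x_j\ln x_j-x_j).$$

Its partial derivatives are $a_{sj}=\ln(y_{sj}/x_j^\alpha)$. With $j$ ranging over the support of $p_s$, define the Lipschitz function

$$Q(y)=\sum_sw_s\Big[(1-r)\sum_jp_{sj}a_{sj}+r\max_ja_{sj}\Big]-\sum_{\mathcal A}y_{sj}a_{sj}.$$

Each $y\in\mathcal P$ can be written as $y_{sj}=w_s((1-r)p_{sj}+r\rho_{sj})$ with probability vectors $\rho_s$. Then

$$Q(y)=r\sum_sw_s\sum_j\rho_{sj}\big(\max_ka_{sk}-a_{sj}\big)\ge0.$$

Equality holds exactly when $y$ has the stated form. It therefore suffices to show that $Q(Y_t)\to0$. We already know that $Q(Y_t)\ge-O(t^{-1/3})$.

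Let $I_{t+1}$ be the indicator vector of the next segment–product pair, so that $Y_{t+1}-Y_t=(I_{t+1}-Y_t)/(t+1)$. When $t\ge T$ and $Y_t\in\mathcal K$, the filter maximizes $a_{sj}(Y_t)$. In that case

$$\xi_{t+1}=\langle\nabla\Phi(Y_t),I_{t+1}-Y_t\rangle-Q(Y_t)$$

has conditional mean zero. Set $\xi_{t+1}=0$ otherwise. These martingale differences are bounded, so $\sum_t\xi_{t+1}/(t+1)$ converges almost surely. For large $t$, Taylor's theorem gives

$$\Phi(Y_{t+1})-\Phi(Y_t)=\frac{Q(Y_t)+\xi_{t+1}}{t+1}+O(t^{-2}).$$

Since $\Phi$ is bounded, the partial sums of $Q(Y_t)/(t+1)$ are bounded. The negative parts are summable, so $\sum_t|Q(Y_t)|/(t+1)<\infty$.

Finally, $|Q(Y_{t+1})-Q(Y_t)|\le c/t$ for a constant $c$. If $|Q(Y_t)|\ge2\delta$ at a large time $t$, then $|Q(Y_u)|\ge\delta$ for $t\le u\le(1+\delta/c)t$. This stretch contributes at least a fixed positive amount to the convergent series, so it cannot occur for arbitrarily large $t$. Thus $Q(Y_t)\to0$. □

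**Proof of Proposition 2.**

If $x_j=0$, then $p_j=0$. By (5), the inequality for the products with $x_j>0$ implies the inequality for the full catalog, after multiplying by $J'/J\le1$. So assume that every $x_j>0$.

*Step 1: the test function.* For $u\ge0$, let

$$\psi(u)=\sqrt{2/\pi}\int_0^\infty e^{-uz-z^2/2}\,dz.$$

Differentiating under the integral gives

$$0<\psi\le\psi(0)=1,\qquad0<-\psi'\le\sqrt{2/\pi},\qquad0<\psi''\le1,\qquad u\psi(u)-\psi'(u)=\sqrt{2/\pi}.\tag{6}$$

Put $\tau=\sqrt{2r\varepsilon}$ and

$$\varphi(L)=\operatorname{sgn}(L)\big(1-e^{-|L|}\psi(|L|/\tau)\big).$$

This function is odd, increasing, and continuously differentiable, with $|\varphi|\le1$. Its derivative satisfies

$$\varphi'(L)=e^{-|L|}\Big(\psi(|L|/\tau)-\frac{\psi'(|L|/\tau)}{\tau}\Big)\le D:=1+\frac1{\sqrt{\pi r\varepsilon}}.$$

Let $\omega(L)=\varepsilon\max_{|h|\le\varepsilon}\varphi'(L+h)$, which is even. For $L\ge0$ and $|h|\le\varepsilon$, the bounds in (6) give

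$$e^L\varphi'(L+h)\le e^\varepsilon\Big(1-\frac{\psi'(L/\tau)}{\tau}+\frac{\varepsilon}{\tau^2}\Big).$$

Now $r\varepsilon/\tau=\tau/2$ and $r\varepsilon^2/\tau^2=\varepsilon/2$. With $u=L/\tau$, it follows that

$$\frac L2\psi(u)+re^L\omega(L)\le e^\varepsilon\Big(\frac\tau2\big(u\psi(u)-\psi'(u)\big)+r\varepsilon+\frac\varepsilon2\Big)\le e^\varepsilon\Big(\sqrt{\frac{r\varepsilon}\pi}+2\varepsilon\Big).\tag{7}$$

*Step 2: comparing the two Gini coefficients.* Write $L_{jk}=\ln(x_j/x_k)$. Since $\varphi$ is odd and $|\varphi|\le1$,

$$JG(p)\ge\tfrac12\sum_{j,k}(p_j-p_k)\varphi(L_{jk})=\sum_{j,k}p_j\varphi(L_{jk}).$$

Similarly, $\sum_{j,k}x_j\varphi(L_{jk})=\frac12\sum_{j,k}|x_j-x_k|\,\varphi(|L_{jk}|)$. Therefore

$$J\big(G(x)-G(p)\big)\le\tfrac12\sum_{j,k}|x_j-x_k|\big(1-\varphi(|L_{jk}|)\big)+\sum_{j,k}(x_j-p_j)\varphi(L_{jk}).\tag{8}$$

*Step 3: using the pair $(K,C)$.* For all real $a$ and $b$,

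$$\varphi(b)-\varphi(a)\le\min\{\omega(a),\omega(b)\}+D(b-a-\varepsilon)_+.$$

This is clear if $b\le a$. Otherwise, integrate $\varphi'$ over $[a,b]$ and separate the part within $\varepsilon$ of one chosen endpoint.

Bound the minimum by $(1-r)\omega(a)+r\omega(b)$, and take $a=L_{Kk}$ and $b=L_{Ck}$. Since $x-p=r(\rho-p)$ and $x=(1-r)p+r\rho$, for each $k$ we obtain

$$\sum_j(x_j-p_j)\varphi(L_{jk})=rE\big[\varphi(L_{Ck})-\varphi(L_{Kk})\big]\le r\sum_jx_j\omega(L_{jk})+rD\eta.$$

Substitute this into (8) and symmetrize in $j$ and $k$:

$$G(x)-G(p)\le\frac1J\sum_{j,k}\Big[\frac{|x_j-x_k|}2\big(1-\varphi(|L_{jk}|)\big)+r\,\frac{x_j+x_k}2\,\omega(L_{jk})\Big]+rD\eta.$$

For a given pair, put $m=\min(x_j,x_k)$ and $L=|L_{jk}|$. Then $|x_j-x_k|\le mLe^L$ and $(x_j+x_k)/2\le me^L$. So the bracket is at most $m$ times the left side of (7). Summing with (1) proves the result, because $rD=r+\sqrt{r/(\pi\varepsilon)}$. □

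**Proof of Corollary 1.**

Take a limit point as in Proposition 1. Draw $s$ from $w$, and then draw $K$ from $p_s$ and $C$ from $\rho_s$ independently. Because $C$ maximizes the score,

$$(x_C/x_K)^\alpha\le\frac{y_{sC}}{y_{sK}}\le\frac1{(1-r)p_{sK}}.$$

Averaging over $K$ gives

$$E\big[(x_C/x_K)^\alpha\mid s,C\big]\le\frac J{1-r}=e^{\alpha\varepsilon}.\tag{9}$$

Since $z_+\le e^{\alpha z}/\alpha$, we get $\eta\le1/\alpha=\varepsilon/\Lambda$. If $G(x)\ge G_0$, Proposition 2 now gives the first bound. If $G(x)<G_0$, that bound is trivial.

For the second bound, apply Jensen's inequality to the convex function $z^{-\alpha}$ in (9). This gives $x_C\le e^\varepsilon E[x_K\mid s]$. Hence

$$H(x)=(1-r)Ex_K+rEx_C\le(1-r+re^\varepsilon)\sum_jp_jx_j\le(1-r+re^\varepsilon)\sqrt{H(p)H(x)}.$$

Dividing by $\sqrt{H(x)}$ and squaring completes the proof. □

### Examples

The following lemma applies to every $\alpha$-moderate recommender, including the $\alpha$-filter.

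**Lemma 1.** (Lock-In). *Give each segment a target $c(s)$ with $p_{s,c(s)}>0$, and let*

$$y_{sj}(u)=w_s\big((1-u)p_{sj}+u\,\mathbf 1\{j=c(s)\}\big).$$

*Suppose that at $y(u)$, for every $u\in[0,r]$, each target is the unique maximizer of its segment's score for both exponents $0$ and $\alpha$. Then, with probability tending to one as $T\to\infty$, the targets are always shown and $(N_{sj}/t)\to y(r)$.*

**Proof.**

By compactness, there is a $\delta>0$ such that the targets remain unique maximizers at all points of $\mathbb R^{\mathcal A}$ within sup-distance $\delta$ of the path $y(\cdot)$.

Consider an auxiliary process that always shows the targets after time $T$. Give it the same arrivals, own choices, and acceptance decisions as the true process. Its purchases are independent, and at time $t\ge T$ its normalized sales have mean $y(r(1-T/t))$. By Hoeffding's inequality, the probability that they deviate from this mean by more than $\delta$ at some $t\ge T$ is at most

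$$2|\mathcal A|\sum_{t\ge T}e^{-2\delta^2t},$$

which tends to zero. Outside that event, induction on $t$ shows that the two processes coincide. The auxiliary process converges to $y(r)$ by the strong law. □

In the examples below, each segment's tastes mix a base distribution with weight $\theta$ on its target. Along the path of Lemma 1, that weight is $q=\theta+(1-\theta)u$. It runs from $\theta$ to

$$\bar q=\theta+(1-\theta)r.$$

**Proof of Proposition 3.**

Put $z=q/(1-q)$. Within segment $s$, product $s$ outsells each other product by the factor $1+zJ$. Its market share exceeds that of any other product by at most the factor $1+zJ/S$.

The function $(1+zJ/S)^\alpha-(1+zJ)$ is convex and vanishes at $z=0$. By (4) and continuity, it is negative at $\bar q/(1-\bar q)$ when $\theta$ is small. It is therefore negative along the whole path, and Lemma 1 applies.

Along the path, the Gini coefficient equals $q(1-S/J)$. Evaluating at $\theta$ and $\bar q$ gives the result. □

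**Lemma 2.** (Ladders). *In a ladder, the share of a tier-$i$ product along the path is*

$$x_i(q)=\frac{(1-q)m_i+qm_{i-1}}{n_i}.$$

*(a) Lemma 1 applies if some $R\ge1$ satisfies $R^\alpha\le\theta\min_in_i$ and $x_{i+1}(q)\le Rx_i(q)$ for all $i$ and all $q\in[\theta,\bar q]$.*

*(b) Suppose in addition that $m_i=n_i/J'$, where $J'=\sum_in_i$. Put $f_i=n_{i-1}/n_i$ and $\Gamma=\frac12\sum_{i,l}m_im_l|f_i-f_l|$. Then $G_0=1-(J'/J)(1-\theta\Gamma)$, and the bias is $(J'/J)\,r(1-\theta)\Gamma$.*

**Proof.**

The formula for $x_i(q)$ follows by adding over segments.

For (a), consider a segment based on tier $i$. Within it, the target outsells each other product it buys by the factor $qn_i/(1-q)>\theta n_i\ge R^\alpha\ge1$. So the target is the unique maximizer for both exponents.

For (b), we have $x_i(q)=(1-q+qf_i)/J'$, and so $G'=q\Gamma$ by (1). Now apply (5) at $q=\theta$ and $q=\bar q$. □

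**Proof of Proposition 4.**

Fix $\theta\in(0,1)$ and $A>1$. Set

$$\sigma^2=(1+\theta)\,\bar q\,\frac{\alpha}{\ln J},\qquad M=\lfloor A\sigma\rfloor.$$

Then $\sigma\to\infty$ and $\sigma=J^{o(1)}$. Use tiers $i=-M,\dots,M$, with tier $-M$ following tier $M$. Let

$$n_i=\big\lfloor Ze^{-i^2/(2\sigma^2)}\big\rfloor,\qquad m_i=n_i/J',$$

where $Z$ is defined by $Z\sum_ie^{-i^2/(2\sigma^2)}=(1-g)J$. Then $J'\le(1-g)J$, $J'/J\to1-g$, and $\min_in_i=J^{1-o(1)}$. In particular, the relative rounding errors are $o(\sigma^{-2})$.

*Lock-in.* By symmetry, $f_{-M}=1$. Uniformly for $i>-M$,

$$f_i=\exp\Big(\frac{2i-1}{2\sigma^2}\Big)+o(\sigma^{-2})=1+\frac i{\sigma^2}+O(\sigma^{-2}).\tag{10}$$

For large $J$ we have $f_M>f_{-M}>f_{-M+1}$, so the steps into and out of tier $-M$ go down in popularity. For $-M<i<M$, the first expression in (10) gives $f_i=1+o(1)$ and $f_{i+1}-f_i=(1+o(1))/\sigma^2$. Thus, uniformly in $i$ and $q$,

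$$\frac{x_{i+1}(q)}{x_i(q)}=1+\frac{q(f_{i+1}-f_i)}{1-q+qf_i}\le R:=1+\frac{\bar q+o(1)}{\sigma^2}.$$

Now $R^\alpha=J^{1/(1+\theta)+o(1)}$, which is below $\theta\min_in_i$ for large $J$. So Lemma 2(a) applies. Also $R\le J^{1/\alpha}$, which proves the last claim of the proposition.

*The bias.* Under the weights $m_i$, the variable $i/\sigma$ converges in law to a standard normal conditioned on $[-A,A]$, by Riemann sums. Let $\gamma_A$ be half the mean absolute difference of two independent variables with that law. By (10), and because $m_{-M}\to0$, we have $\sigma\Gamma\to\gamma_A$. Lemma 2(b) gives $G_0\ge g$, $G_0\to g$, and a bias of

$$(1-g+o(1))\,r(1-\theta)\,\gamma_A\sqrt{\frac{\ln J}{(1+\theta)\,\bar q\,\alpha}}.$$

As $\theta\to0$ and $A\to\infty$, we have $\bar q\to r$ and $\gamma_A\to1/\sqrt\pi$. Taking these limits sufficiently slowly with $J$ proves the proposition. □

### Net effect and sensitivity

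**Proof of Proposition 5.**

*Upper bounds.* In Corollary 1, $\varepsilon\sim\ln J/\alpha$ and $\Lambda\to\infty$. This gives the upper bounds on $F_J$ in Cases 2 and 3. In Case 3 it also gives $B_J\le(1-g+o(1))\sqrt{r\ln J/(\pi\alpha)}$. In Case 1 the upper bound on $B_J$ is (3).

For the strict inequality in Case 2, take a limit point and the pair $(K,C)$ from the proof of Corollary 1. Let $\rho$ be the law of $C$, and let $\beta=1-G_0\le1-g$. If $\beta<(1-g)/2$, then (3) already gives half the ceiling. So suppose $\beta\ge(1-g)/2$.

Let $V=\{j:x_j\le2/(\beta J)\}$. At most $\beta J/2$ products lie outside $V$. In (1), bound $\min(p_j,p_k)$ by $p_j$ for $j\in V$ and by $p_k$ otherwise. This gives $\beta\le p(V)+\beta/2$, so $P(K\in V)\ge\beta/2$.

By (9) and Markov's inequality, $P(x_C>e^{\varepsilon+1}x_K)\le e^{-\alpha}\le\beta/4$ for large $J$. Since $\rho_j\le x_j/r$, the law $\rho$ puts mass at least $\beta/4$ on products with $\rho_j\le\kappa/J$, where $\kappa=2e^{\varepsilon+1}/(r\beta)$. For two such products, $\min(\rho_j,\rho_k)\ge J\rho_j\rho_k/\kappa$. Hence $1-G(\rho)\ge\beta^2/(16\kappa)$, and (3) gives

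$$G(x)-G_0\le r(1-g)-\frac{r^2(1-g)^3}{256\,e^{\varepsilon+1}}.$$

*Lower bounds in Case 3.* A market in which only one product sells shows that $B_J\ge0$ and $F_J\ge1$. Proposition 4 gives the sharp rate.

*Lower bound on $B_J$ in Cases 1 and 2.* Fix $\theta\in(0,1)$ and $a>1$ with $2\ln a<\lambda$. Use a two-tier ladder with

$$n_0=\Big\lfloor\frac{a(1-g)J}{1+a}\Big\rfloor,\qquad n_1=\Big\lfloor\frac{(1-g)J}{1+a}\Big\rfloor,\qquad m_i=n_i/J'.$$

Then $f_1\to a$ and $f_0\to1/a$. All share ratios are at most $R=f_1/f_0\to a^2$, and $R^\alpha=o(J)$. So Lemma 2 applies, with $\Gamma\to(a-1)/(a+1)$.

Let $\theta\to0$ and $a\uparrow e^{\lambda/2}$. The limiting bias approaches $r(1-g)\tanh(\lambda/4)$, which is $r(1-g)$ when $\lambda=\infty$.

*Lower bound on $F_J$ in Cases 1 and 2.* Fix $\theta\in(0,1)$, a number $a\in(1,e^\lambda)$, and an integer $M$ with $a^M\ge1/(1-\bar q)$. Put $Z=(1-g)J/(M+1)$. Use tiers $0,\dots,M$ with

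$$m_i=ba^{-i},\qquad n_0=\lfloor Z(1-\bar q)/a\rfloor,\qquad n_i=\lfloor Za^{-2i}\rfloor\quad(i\ge1),$$

where $b$ normalizes the weights. At most $(1-g)J$ products sell, so $G_0\ge g$ by (5).

As $J\to\infty$, the scaled share $Zx_i(q)/b$ converges, uniformly in $q$, to

$$z_i=(1-q+qa)a^i\quad(i\ge1),\qquad z_0=\frac{a(1-q+qa^{-M})}{1-\bar q}\in\Big[a,\frac a{1-\bar q}\Big].$$

Each cyclic ratio $z_{i+1}/z_i$, including $z_1/z_0$ and $z_0/z_M$, is at most $a$. Every tier has size of order $J$. So Lemma 2(a) applies for large $J$, with any fixed $R\in(a,e^\lambda)$.

Along the path,

$$\frac Z{b^2}\sum_in_ix_i(q)^2\to M(1-q+qa)^2+\frac{(1-\bar q)z_0^2}{a},$$

and the last term is at most $a/(1-\bar q)$. Therefore

$$\liminf_JF_J\ge\frac{M(1-\bar q+\bar qa)^2}{M(1-\theta+\theta a)^2+a/(1-\bar q)}.$$

Let $M\to\infty$, then $\theta\to0$, and then $a\uparrow e^\lambda$. □

**Proof of Proposition 6.**

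The examples use the recommender only through Lemma 1, which needs only that it be $\alpha$-moderate.

For the second claim, let $c$ be the unique maximizer for both exponents, and let $j$ be another candidate. If $N_c\le N_j$, then $d(N_c)\le d(N_j)$ and $N_{sc}>N_{sj}$. If $N_c>N_j$, then

$$\frac{d(N_c)}{d(N_j)}\le\Big(\frac{N_c}{N_j}\Big)^\alpha<\frac{N_{sc}}{N_{sj}}.$$

In both cases $c$ has the strictly higher score. □

**Proof of Proposition 7.**

Label the products $0,\dots,J-1$, and let all consumers arrive equally often. There are $k+1$ hub consumers with tastes $e_0$. For each $i=1,\dots,J-1$, there is one ordinary consumer with tastes $(1-\theta)e_i+\theta e_0$. Give everyone the target $0$.

Along the path of Lemma 1, put $\chi=q/\sqrt{q^2+(1-q)^2}$. It stays in a compact subset of $(0,1)$. The cosine similarity is $1$ between two hubs, $\chi$ between a hub and an ordinary consumer, and $\chi^2$ between two ordinary consumers.

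So throughout a neighborhood of the path, every consumer's $k$ nearest neighbors are hubs. Hubs have bought only product $0$, so that product must be shown. The coupling in the proof of Lemma 1 now applies unchanged.

Along the path, the share of product $0$ exceeds that of each other product by $(k+qJ)/(J+k)$. By (1),

$$G=\frac{J-1}{J}\cdot\frac{k+qJ}{J+k}.$$

Evaluating at $\bar q$ and $\theta$ gives the stated bias.

Each ordinary consumer's purchases move from the split $(1-\theta,\theta)$ to $(1-\bar q,\bar q)$. The new split is strictly more even when $\bar q<1-\theta$, which holds for small $\theta$. The hubs' purchases do not change. □
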